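\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1.} #2}}

\begin{document}
\title[The wall layer of a LANS-$\alpha$ control problem]{The wall layer of a
distributed control problem for the three-dimensional Lagrangian averaged
Navier-Stokes-$\alpha$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A box-constrained control problem for the three-dimensional LANS-$\alpha$ model,
with $u=Au=0$ on the wall and a tracking term in $L^2(0,T;D(A))$, is compared with
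its Navier-Stokes counterpart. We assume that the domain is smooth, that the data
have some additional Sobolev regularity, and that one admissible control produces a
strong Navier-Stokes solution. The minimal costs are shown to satisfy
$j_\alpha=j_0+\sqrt\alpha\,\min\mathcal I+o(\sqrt\alpha)$. Here $\mathcal I$ is a
wall integral determined by a convex control problem on a half-line, and the minimum
is taken over the Navier-Stokes optimal pairs. No smallness, uniqueness or
second-order condition is required. If zero is interior to the box and the target
$u_d$ does not satisfy $Au_d=0$ on the wall, the LANS-$\alpha$ optimal controls are
suboptimal for the Navier-Stokes flow by exactly the order $\sqrt\alpha$. For
constant bounds, a small shift of these controls reduces the loss to $o(\sqrt\alpha)$.
\end{abstract}
\maketitle

\section{Introduction}
The Lagrangian averaged Navier-Stokes-$\alpha$ model (LANS-$\alpha$, or viscous
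Camassa-Holm system) is a turbulence closure in which the motion is filtered at the
length $\sqrt\alpha$ \cite{chen,FHT}. In a bounded domain $\Omega\subset\mathbb R^3$
with boundary $\Gamma$ it reads
\begin{equation}\label{model}
\left\{\begin{array}{l}
(I-\alpha\Delta)(u_t+\nu Au)+(u\cdot\nabla)(I-\alpha\Delta)u
-\alpha(\nabla u)^*\cdot\Delta u+\nabla p=v\ \mbox{ in }Q,\\
\nabla\cdot u=0\ \mbox{ in }Q,\\
u=0,\quad Au=0\ \mbox{ on }\Sigma,\\
u(0)=u_0\ \mbox{ in }\Omega,
\end{array}\right.
\end{equation}
where $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, $A$ is the Stokes operator,
$\nu>0$ is the viscosity and $v$ is a body force. For $\alpha=0$ one obtains the
Navier-Stokes equations, and the condition $Au=0$ has to be dropped.

System \eqref{model} is globally well posed \cite{FHT,MS}, which makes it an
attractive substitute for the Navier-Stokes system in control problems.
Villamizar-Roa and Ortega-Torres \cite{VO} proved solvability and derived optimality
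conditions for the minimization of
\begin{equation}\label{cost}
J(u,v)=\frac{\gamma_1}2\int_0^T\|A(u-u_d)\|^2dt+\frac{\gamma_2}2\|u(T)-u_T\|^2
+\frac{\gamma_3}2\int_0^T\|v\|^2dt
\end{equation}
under \eqref{model} and pointwise bounds $v_a\le v\le v_b$. Their problem has a
special feature. The cost measures $Au$, and this is the very quantity that the
model, unlike the fluid, forces to vanish on the wall. We therefore ask:
\emph{what does the additional wall condition cost, and how good is the resulting
optimal control for the Navier-Stokes flow?}

Let $j_\alpha$ be the minimal cost. We answer the question when $\Gamma$ is smooth,
$u_0\in D(A)$, $Au_d,v_a,v_b\in H^1(Q)$, and at least one admissible control produces
a strong Navier-Stokes solution. (If none does, then $j_\alpha\to\infty$.) Theorem
\ref{main} states that
\[
j_\alpha=j_0+\sqrt\alpha\,\min\mathcal I+o(\sqrt\alpha),
\]
where $\mathcal I$ is the value of a convex control problem in the stretched normal
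variable, and the minimum runs over all Navier-Stokes optimal pairs. Only minimizers
of $\mathcal I$ can be limits of LANS-$\alpha$ optimal pairs. The optimal control takes
part in the wall layer at leading order. Where the bounds are inactive, its profile
is an explicit damped oscillation. Theorem \ref{loss} computes the leading term of the
loss incurred when this control is applied to the Navier-Stokes flow. The loss is of
exact order $\sqrt\alpha$ whenever zero is interior to the box and
$Au_d|_\Sigma\not\equiv0$. For constant bounds it drops to $o(\sqrt\alpha)$ once the
values of the control in a thin strip along the wall are discarded. We do not estimate
the remainders beyond $o(\sqrt\alpha)$.

For a fixed force, convergence rates as $\alpha\to0$ are known in several settings:
see \cite{CT} for the two-dimensional torus, \cite{GR} for $L^2$ estimates in planar
domains with $u=Au=0$, and \cite{XX} for slip conditions. For optimal control, the
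closest result is due to Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV}.
They prove convergence of the optimality system to a Navier-Stokes one, associated
with the $L^8(0,T;L^4)$ tracking functional of \cite{CC}. More recent work on the
control of \eqref{model}, such as \cite{Gi} and the papers cited there, keeps
$\alpha$ fixed. We are not aware of an earlier rate or expansion for optimal costs or
optimal controls of this model as $\alpha\to0$.

Boundary layers in singularly perturbed control problems go back to Lions \cite{Li},
and an expansion of the optimal cost for a nonlinear ordinary differential equation is
given in \cite{Be}. Selection by the next term of an expansion is the theme of
\cite{AB}. We borrow two-scale convergence for boundary layers from \cite{AC},
solenoidal correctors from \cite{Ka}, and the idea of a penalization centered at a
given minimizer from \cite{Ba}. Two difficulties are specific to our problem. First,
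the adjoint state is a priori only square integrable, so the traces that define
$\mathcal I$ must be shown to exist. Second, the problem is not convex, and its
minimizers need not be isolated or nondegenerate.

Section 2 collects notation and a stability estimate. Section 3 formulates the
problems and proves convergence of optimal solutions. Section 4 treats the
Navier-Stokes optimality system and its regularity up to the wall. Section 5 describes
the wall layer, and Section 6 contains the expansions.

\section{Preliminaries}
Let $\Omega$ be a bounded domain with boundary of class $C^\infty$. We write
$\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and
add the subscript $Q$ or $\Sigma$ for those of $L^2(Q)$ or $L^2(\Sigma)$. Scalar and
vector valued spaces are not distinguished, and $L^p(X)=L^p(0,T;X)$. As usual, $H$ and
$V$ are the closures of the solenoidal test fields in $L^2$ and $H^1$,
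$\|u\|_V=\|\nabla u\|$, $P$ is the Leray projector, and $A=-P\Delta$ has domain
$H^2\cap V$. Set
\[
\WW_p=L^p(D(A))\cap W^{1,p}(0,T;H),\qquad\WW=\WW_2,\qquad\YY=\{y\in\WW:y(0)=0\}.
\]
The following facts are classical.
\begin{itemize}
\item $P$ is bounded on $H^s$ for $s\ge0$. The space $\WW$ embeds continuously in
$C([0,T];V)$ and compactly in $L^2(Q)$ \cite{Te}.
\item $D(A^\theta)\subset H^{2\theta}$ for $0\le\theta\le1$,
$D(A^{1/8})=H\cap H^{1/4}$, and $D(A^{3/8})\subset H_0^{3/4}$ \cite{FM}.
\item If $1<p<\infty$, $f\in L^p(H)$ and $y(0)\in D(A)$, the solution of
$y_t+\nu Ay=f$ satisfies $\|y\|_{\WW_p}\le C(\|f\|_{L^p(H)}+\|Ay(0)\|)$ \cite{dS}.
\item $\WW_{16}$ embeds in $C([0,T];D(A^{7/8}))$ and in $C^{2/5}([0,T];V)$ \cite{Am}.
\end{itemize}

Put $B(a,b)=P(a\cdot\nabla b)$, $B(a)=B(a,a)$ and $B'(a)b=B(a,b)+B(b,a)$. The Sobolev
and Agmon inequalities, interpolation and the product rule in Sobolev spaces give
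\begin{gather}
\|B(a,b)\|+\|B(b,a)\|\le C\|a\|_V\|b\|_V^{1/2}\|Ab\|^{1/2},\label{b1}\\
\|B(a,b)\|_Q+\|B(b,a)\|_Q\le C\|a\|_\WW\|b\|_\WW^{3/4}\|b\|_Q^{1/4},\label{b2}\\
\|B'(a)b\|\le C\|a\|_{H^{7/4}}\|b\|_V,\qquad
\|B'(a)b\|_{H^{3/4}}\le C\|a\|_{H^{7/4}}\|Ab\|.\label{b3}
\end{gather}
For $a,b,h\in D(A)$ let
$\langle\widetilde B(a,b),h\rangle=(h\cdot\nabla a-a\cdot\nabla h,Ab)$. Then
\begin{equation}\label{b4}
|\langle\widetilde B(a,b),h\rangle|\le C\|Ab\|
\min\big\{\|a\|_V\|h\|_V^{1/2}\|Ah\|^{1/2},\ \|a\|_{H^{7/4}}\|h\|_V\big\}.
\end{equation}
Throughout the paper
\[
0\le\alpha\le1,\qquad\e=\sqrt\alpha,\qquad R=(I+\alpha A)^{-1}.
\]
For $\alpha>0$ we have $\|Rh\|\le\|h\|$, $\e\|Rh\|_V\le\|h\|$ and
$\e^2\|ARh\|\le\|h\|$. Extending $R$ to $D(A)'$ by duality, we get from \eqref{b4}
\begin{equation}\label{b5}
\alpha\|R\widetilde B(a,b)\|\le C\|Ab\|
\min\big\{\e^{1/2}\|a\|_V,\ \e\|a\|_{H^{7/4}}\big\}.
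\end{equation}

The field $h\cdot\nabla u-u\cdot\nabla h$ belongs to $H$, so the nonlinear term of
\eqref{model} acts on $D(A)$ as $B(u)+\alpha\widetilde B(u,u)$. Hence a weak solution
in the sense of \cite{VO} is a field $u\in\WW$ such that
\begin{equation}\label{state}
u_t+\nu Au=R\big(Pv-B(u)\big)-\alpha R\widetilde B(u,u),\qquad u(0)=u_0.
\end{equation}
The condition $Au=0$ is encoded in this formulation. For $\alpha>0$, $u_0\in V$ and
$v\in L^2(Q)$ there is a unique solution \cite[Theorem 2.3]{VO}. For $\alpha=0$,
\eqref{state} defines the strong Navier-Stokes solution, which is unique when it
exists \cite{Te}.

\begin{lemma}\label{lin}
If $\|u\|_\WW\le M$, then $y\mapsto y_t+\nu Ay+RB'(u)y$ is an isomorphism from $\YY$
onto $L^2(H)$, and its inverse is bounded by a constant $C(M)$ independent of $\alpha$.
\end{lemma}
\begin{proof}
By \eqref{b1}, $|(RB'(u)y,Ay)|\le\frac\nu2\|Ay\|^2+C(M)\|y\|_V^2$. Test the Galerkin
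approximations with $Ay$ and apply Gronwall's lemma.
\end{proof}
For $\alpha=0$ this operator is denoted by $L_uy=y_t+\nu Ay+B'(u)y$.

\begin{lemma}\label{stab}
Let $(u,v)$ satisfy \eqref{state} with $\alpha=0$, let $\|u\|_\WW\le M$, and put
$G=u_t+\nu Au$. There are $\eta_0(M)>0$ and $C(M)$ with the following property. If
$0\le\alpha\le1$, $v'\in L^2(Q)$ and
\[
\eta:=\|v'-v\|_Q+\|(I-R)G\|_Q+\e^{1/2}\le\eta_0,
\]
then \eqref{state} with control $v'$ has a solution $u'$, and $\|u'-u\|_\WW\le C\eta$.
\end{lemma}
\begin{proof}
With $y=u'-u$ and $k=v'-v$, the equation for $u'$ is
\begin{equation}\label{diff}
y_t+\nu Ay+RB'(u)y=-(I-R)G+RPk-RB(y)-\alpha R\widetilde B(u+y,u+y).
\end{equation}
Invert the left side by Lemma \ref{lin}. By \eqref{b2} and \eqref{b5}, for small
$\eta$ the resulting map is a contraction of a ball of radius $C\eta$ in $\YY$.
\end{proof}

\section{The control problems: Convergence of optimal solutions}
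We use the following hypotheses. The first is the assumption on the data in \cite{VO}.
\begin{itemize}
\item[(H1)] $\gamma_1,\gamma_2,\gamma_3>0$, $u_0\in V$, $u_d\in L^2(D(A))$, $u_T\in H$,
and $v_a,v_b\in L^2(Q)$ satisfy $v_a\le v_b$ componentwise.
\item[(H2)] $u_0\in D(A)$ and $Au_d,v_a,v_b\in H^1(Q)$.
\item[(H3)] For $\alpha=0$, \eqref{state} has a solution for at least one
$v\in\mathcal U_{ad}$.
\end{itemize}
Here $\mathcal U_{ad}$ is the set of $v\in L^2(Q)$ with values a.e.\ in the box
$\mathcal B(x,t)=\prod_i[v_{a,i}(x,t),v_{b,i}(x,t)]$. The pointwise projection onto
$\mathcal B$ is denoted by $\Pi$. Hypothesis (H3) holds, for example, if $u_0=0$ and
$0\in\mathcal U_{ad}$.

Let $\mathcal S_\alpha$ be the set of pairs $(u,v)\in\WW\times\mathcal U_{ad}$
satisfying \eqref{state}. Let $j_\alpha$ be the infimum of \eqref{cost} on
$\mathcal S_\alpha$, and $\mathcal M_\alpha$ the set of minimizers. For $\alpha>0$
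this set is not empty \cite[Theorem 3.1]{VO}. Hypothesis (H3) says that $j_0<\infty$.

\begin{lemma}\label{comp}
Assume (H1). Let $0\le\alpha_m\to0$, and let $(u^m,v^m)\in\mathcal S_{\alpha_m}$ have
bounded cost. Then a subsequence converges weakly in $\WW\times L^2(Q)$ to some
$(u,v)\in\mathcal S_0$, with $J(u,v)\le\liminf J(u^m,v^m)$. The convergence is strong
if $J(u^m,v^m)\to J(u,v)$.
\end{lemma}
\begin{proof}
The cost bounds $Au^m$ and $v^m$ in $L^2(Q)$. Testing \eqref{state} with $Au^m$ and
using \eqref{b1} and \eqref{b5}, we get
\[
\frac d{dt}\|u^m\|_V^2\le C\|v^m\|^2+C\|u^m\|_V\|Au^m\|^2.
\]
So $X=\sup_t\|u^m\|_V$ satisfies $X^2\le C+CX$, and the equation then bounds $u^m$ in
$\WW$. Take a weakly convergent subsequence. By compactness and \eqref{b2},
$B(u^m)\to B(u)$ in $L^2(Q)$. The last term of \eqref{state} tends to zero by
\eqref{b5}, and $R\to I$ strongly. Thus $(u,v)\in\mathcal S_0$. Each term of $J$ is
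weakly lower semicontinuous. If the costs converge, each term converges, so $Au^m$ and
$v^m$ converge strongly. By the equation, so does $u^m_t$.
\end{proof}

\begin{theorem}\label{zero}
Under (H1), $j_\alpha\to j_0\in[0,\infty]$ as $\alpha\to0$. If (H3) also holds, then
$\mathcal M_0$ is nonempty and compact in $\WW\times L^2(Q)$, and every sequence
$(u^\alpha,v^\alpha)\in\mathcal M_\alpha$ with $\alpha\to0$ has a subsequence
converging strongly to an element of $\mathcal M_0$.
\end{theorem}
\begin{proof}
Lemma \ref{stab} with $v'=v$ gives $\limsup j_\alpha\le J(u,v)$ for every
$(u,v)\in\mathcal S_0$. All the rest follows from Lemma \ref{comp}.
\end{proof}

\begin{remark}\label{same}
Two elements of $\mathcal M_0$ with the same state coincide. Indeed, their controls
minimize $\|v\|_Q$ on the convex set of admissible controls with prescribed $Pv$.
\end{remark}

\section{First order optimality conditions and regularity}
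We shall need the Navier-Stokes optimality system with an additional source
$e\in\WW$. Given $(u,v)\in\mathcal S_0$, Lemma \ref{lin} provides a unique
$\lambda\in L^2(H)$ such that, for all $y\in\YY$,
\begin{equation}\label{adj}
(\lambda,L_uy)_Q=\gamma_1(A(u-u_d),Ay)_Q+\gamma_2(u(T)-u_T,y(T))+(e,y)_Q.
\end{equation}
It depends continuously on $(u,e)\in\WW^2$. If $u'=u+y$ with $y\in\YY$, and $v'=v+k$,
then
\begin{equation}\label{taylor}
J(u',v')-J(u,v)=(\lambda,L_uy)_Q+\gamma_3(v,k)_Q-(e,y)_Q+\mathcal Q(y,k),
\end{equation}
where
$\mathcal Q(y,k)=\frac{\gamma_1}2\|Ay\|_Q^2+\frac{\gamma_2}2\|y(T)\|^2
+\frac{\gamma_3}2\|k\|_Q^2$.

\begin{definition}
The triple $(u,v,\lambda)$ is an \emph{extremal with source $e$} if
$(u,v)\in\mathcal S_0$, \eqref{adj} holds, and $v=\Pi(-\lambda/\gamma_3)$. Its
\emph{size} is $\|u\|_\WW+\|e\|_\WW$. We write
\[
G=u_t+\nu Au,\qquad\mu=\lambda+\gamma_3v.
\]
\end{definition}
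The projection formula is equivalent to $\mu\cdot(b-v)\ge0$ for all $b\in\mathcal B$,
at almost every point.

\begin{lemma}\label{pen}
Assume (H1) and (H3). For $N\ge0$ and $\bar u\in\WW$, the functional
$J(u,v)+\frac N2\|u-\bar u\|_Q^2$ attains its minimum on $\mathcal S_0$. Every
minimizer gives an extremal with source $e=N(u-\bar u)$.
\end{lemma}
\begin{proof}
Existence follows from Lemma \ref{comp}. Let $b\in\mathcal U_{ad}$ and
$k=\theta(b-v)$ with $\theta>0$ small. By Lemma \ref{stab} the control $v+k$ has a
state $u+y$, with $\|y\|_\WW=O(\theta)$ and $L_uy=Pk-B(y)$. By \eqref{taylor} the
functional changes by $\theta(\mu,b-v)_Q+O(\theta^2)$. Hence $(\mu,b-v)_Q\ge0$.
\end{proof}

\subsection{A stationary problem}
\begin{lemma}\label{ell}
Let $c>0$, let $a\le b$ belong to $H^1(\Omega)$, and let $\Pi$ be the projection onto
the box $[a(x),b(x)]$. For each $F\in L^2(\Omega)$ there is a unique
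$\lambda=\mathcal TF\in H$ with $\lambda-cP\Pi(-\lambda/\gamma_3)=PF$. Moreover,
\[
\|\mathcal TF\|_{H^{3/4}}\le C\big(\|F\|_{H^{3/4}}+\|a\|_{H^1}+\|b\|_{H^1}\big).
\]
\end{lemma}
\begin{proof}
The map $\zeta\mapsto m(x,\zeta)=\zeta-c\Pi(-\zeta/\gamma_3)$ acts componentwise, with
slopes between $1$ and $1+c/\gamma_3$. So the operator in the statement is Lipschitz
and strongly monotone on $H$. Therefore $\mathcal T$ is well defined and Lipschitz on
$L^2$.

Suppose now that $F\in H^1$, and put $\omega=(F,a,b)$. We have
$m(x,\lambda)=F+\nabla q$ for some $q\in H^1$. Thus $\lambda=\mathcal A(x,\nabla q)$,
where $\mathcal A(x,\xi)=m(x,\cdot)^{-1}(F(x)+\xi)$, and
\begin{equation}\label{neu}
\int_\Omega\mathcal A(x,\nabla q)\cdot\nabla\varphi\,dx=0
\quad\mbox{for all }\varphi\in H^1(\Omega).
\end{equation}
The field $\mathcal A$ is a Lipschitz function of $(\omega(x),\xi)$ that vanishes at
the origin, and it is strongly monotone in $\xi$. In particular
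$\|\nabla q\|\le C\|\omega\|$.

We use Nirenberg's difference quotients $D_h$. Flattening the boundary multiplies
$\xi$ and $\mathcal A$ by a smooth invertible matrix and by a positive multiple of its
transpose. This preserves strong monotonicity, and gives
\[
|\mathcal A(x,\xi)-\mathcal A(x',\xi)|\le C|\omega(x)-\omega(x')|
+C|x-x'|(|\xi|+|\omega(x)|).
\]
Test \eqref{neu} with $D_{-h}(\chi^2D_hq)$, for a cutoff $\chi$ and a tangential
direction. Monotonicity and Young's inequality yield
$\|\chi D_h\nabla q\|\le C\|\omega\|_{H^1}$. Hence $\partial_1q,\partial_2q\in H^1$
locally, and the tangential derivatives of $\mathcal A(x,\nabla q)$ lie in $L^2$. The
equation then gives $\mathcal A_3(x,\nabla q)\in H^1$. Since
$\xi_3\mapsto\mathcal A_3$ has a Lipschitz inverse, also $\partial_3q\in H^1$. In the
interior all directions are allowed. We conclude that
$\|\mathcal TF\|_{H^1}\le C\|\omega\|_{H^1}$.

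Finally we interpolate as in \cite{Ta}. Let
$\mathsf K(s,F)=\inf_{F_1}(\|F-F_1\|+s\|F_1\|_{H^1})$. The two estimates above give
$\mathsf K(s,\mathcal TF)\le C\mathsf K(s,F)+Cs(\|a\|_{H^1}+\|b\|_{H^1})$. The claim
follows, because $\|F\|^2_{H^{3/4}}$ is equivalent to
$\int_0^1s^{-5/2}\mathsf K(s,F)^2ds$.
\end{proof}

\subsection{Regularity up to the wall}
\begin{theorem}\label{reg}
Assume (H1) and (H2). For extremals of size at most $M$, the state $u$ is bounded in
$L^\infty(H^{7/4})$, and $\lambda$, $v$, $Au$ and $G$ are bounded in $L^2(H^{3/4})$.
The bounds depend only on $M$ and the data. On $\Sigma$, the fields $\lambda$ and $Au$
are tangential, and
\begin{equation}\label{traces}
G=\nu Au,\qquad\nu\lambda=\gamma_1(Au-Au_d),\qquad v=\Pi(-\lambda/\gamma_3).
\end{equation}
\end{theorem}
\begin{proof}
\step{one}{The state.}
By (H2), $\mathcal U_{ad}$ is bounded in $L^\infty(L^2)$. By \eqref{b1},
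$\|B(u)\|\le C\|Au\|^{1/2}$. Maximal regularity with $p=4,8,16$ in turn bounds $u$ in
$\WW_{16}$, hence in $L^\infty(H^{7/4})\cap C^{2/5}([0,T];V)$.

\step{two}{A potential for the adjoint state.}
Let $S(t)$ be the adjoint in $H$ of $B'(u(t))A^{-1}$. From \eqref{b1} and \eqref{b3},
by duality, we have for $f\in H$
\begin{equation}\label{S}
\|S(t)-S(t')\|_{\mathcal L(H)}\le C|t-t'|^{2/5},\quad
\|Sf\|_V\le C\|f\|,\quad\|Sf\|\le C\|A^{-1/8}f\|.
\end{equation}
Put $g=-\gamma_1Au_d+A^{-1}e-S\lambda$, which is bounded in $L^2(H^1)$. Let
$\phi\in\WW$ solve
\begin{equation}\label{phi}
-\phi_t+\nu A\phi=\gamma_1Au+g,\qquad\phi(T)=\gamma_2A^{-1}(u(T)-u_T).
\end{equation}
Multiplying by $Ay$ and comparing with \eqref{adj}, we find
$(A\phi-\lambda,y_t+\nu Ay)_Q=0$ for all $y\in\YY$. So $\lambda=A\phi$. By \eqref{S},
\[
\|S\lambda\|\le C\|A^{7/8}\phi\|\le C\|\phi\|_V^{1/4}\|A\phi\|^{3/4}.
\]
The other source terms in \eqref{phi} are bounded in $L^{16}(H)$, and $\phi(T)$ is
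bounded in $D(A)$. Each use of maximal regularity multiplies the time exponent by
$4/3$, until $16$ is reached. Thus $\phi$ is bounded in $\WW_{16}$, hence in
$C^{2/5}([0,T];V)$.

\step{three}{Regularity in time.}
For $0<h<T$ write $\delta f=f(\cdot+h)-f$. Let $|\cdot|_h$ be the norm of
$L^2(\Omega\times(0,T-h))$, and let $\sigma=h^{2/5}$. The two equations give
\[
\frac d{dt}(\nabla\delta u,\nabla\delta\phi)
=(\delta v-\delta B(u),\delta\lambda)-\gamma_1\|A\delta u\|^2-(\delta g,A\delta u).
\]
The values of $(\nabla\delta u,\nabla\delta\phi)$ at $0$ and $T-h$ are $O(\sigma^2)$
by the first two steps, and $|\delta B(u)|_h\le C\sigma$ by \eqref{b1}. Since $\Pi$ is
monotone and depends in a Lipschitz way on the box,
\[
\delta v\cdot\delta\lambda\le(|\delta v_a|+|\delta v_b|)\,|\delta\lambda|
\quad\mbox{pointwise}.
\]
Integrating in time and using (H2), we obtain
\[
|A\delta u|_h^2\le C\big(\sigma|\delta\lambda|_h+|\delta g|_h^2+\sigma^2\big).
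\]
The energy estimate for \eqref{phi} gives
$|\delta\lambda|_h\le C(|A\delta u|_h+|\delta g|_h+\sigma)$. Together these imply
$|\delta\lambda|_h\le C(|\delta g|_h+\sigma)$. On the other hand, \eqref{S} and
$|\delta\phi|_h\le Ch$ give
\[
|\delta g|_h\le C\sigma+C|\delta\lambda|_h^{7/8}|\delta\phi|_h^{1/8}
\le C\sigma+C|\delta\lambda|_h^{7/8}\sigma^{1/8}.
\]
By Young's inequality $|\delta\lambda|_h\le C\sigma$. The same bound follows for
$\delta g$, $A\delta u$ and $\delta v$, and then for $\delta u_t$ and $\delta\phi_t$.

As $3/8<2/5$, the fields $u$ and $\phi$ are bounded in
$H^{3/8}(0,T;D(A))\cap H^{11/8}(0,T;H)$. Extend them in time, take the Fourier
transform, and expand in eigenfunctions of $A$. The inequality
$|\tau|\beta^{3/8}\le|\tau|^{11/8}+|\tau|^{3/8}\beta$, for $\beta>0$, shows that
\begin{equation}\label{ut}
u_t\mbox{ and }\phi_t\mbox{ are bounded in }L^2(D(A^{3/8}))\subset L^2(H_0^{3/4}).
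\end{equation}

\step{four}{Regularity in space.}
We have $\nu\lambda=\gamma_1Au+\phi_t+g$ and $\nu Au=Pv-u_t-B(u)$. With
$c=\gamma_1/\nu^2$, it follows that
\[
\lambda-cP\Pi(-\lambda/\gamma_3)=\nu^{-1}(\phi_t+g)-c(u_t+B(u)).
\]
The right side is bounded in $L^2(H^{3/4})$ by \eqref{ut} and \eqref{b3}. Lemma
\ref{ell}, applied at each time, bounds $\lambda$ in this space. The same follows for
$v$, which is a Lipschitz function of $(\lambda,v_a,v_b)$, and then for $G=Pv-B(u)$
and $\nu Au=G-u_t$. Finally, $u_t$, $\phi_t$, $A^{-1}e$ and $S\lambda$ vanish on
$\Sigma$. This gives \eqref{traces}. Fields in $H\cap H^{3/4}$ have tangential traces.
\end{proof}

\section{The wall layer}
\subsection{Layer profiles}
Let $n$ be the inward unit normal, and let $F_\tau=F-(F\cdot n)n$. Fix $d_0>0$ such
that $(x,r)\mapsto x+rn(x)$ is a diffeomorphism on $\Gamma\times[0,d_0]$. Its Jacobian
is $1+O(r)$. Let $\LL=L^2(\Sigma\times(0,\infty))$. The last variable is called $z$,
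and in this section primes on profiles denote derivatives in $z$. For $F\in\LL$ and
$f\in L^2(Q)$ set
\[
F^\e(x+rn,t)=F(x,t,r/\e),\qquad U_\e f(x,t,z)=f(x+\e zn,t),
\]
both extended by zero beyond the distance $d_0$ from the wall. Then
$\|F^\e\|_Q\le C\e^{1/2}\|F\|_\LL$ and $\e^{-1}(F^\e,\Theta^\e)_Q\to(F,\Theta)_\LL$.
As $\e\to0$, we write
\begin{align*}
f_\e\simeq F&\quad\mbox{if }\|f_\e-F^\e\|_Q=o(\e^{1/2}),\\
f_\e\wto F&\quad\mbox{if }\|f_\e\|_Q=O(\e^{1/2})\mbox{ and }
\e^{-1}(f_\e,\Theta^\e)_Q\to(F,\Theta)_\LL\mbox{ for all }\Theta\in\LL.
\end{align*}
For a sequence of size $O(\e^{1/2})$, the second notion is weak convergence of
$U_\e f_\e$ in $\LL$, so it always holds along a subsequence. Expanding the square
shows that
\begin{equation}\label{pyth}
f_\e\wto F\quad\Longrightarrow\quad
\|f_\e\|_Q^2=\e\|F\|_\LL^2+\|f_\e-F^\e\|_Q^2+o(\e).
\end{equation}
By the trace theorem on the surfaces parallel to $\Gamma$, for every $\ell>0$,
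\begin{equation}\label{tr}
f_\e\to f\mbox{ in }L^2(H^{5/8})\quad\Longrightarrow\quad
U_\e f_\e\to f|_\Sigma\mbox{ in }L^2(\Sigma\times(0,\ell)).
\end{equation}
Let $\mathcal R$ be the inverse of $1-\partial_z^2$ on $(0,\infty)$ with the Dirichlet
condition at $z=0$.

\begin{lemma}\label{layer}
{\rm(a)} For $F\in\LL$, $PF^\e\simeq F_\tau$ and $RPF^\e\simeq\mathcal RF_\tau$. If
$f_\e\wto F$, then $RPf_\e\wto\mathcal RF_\tau$.

{\rm(b)} For $g\in H\cap H^{5/8}$, $((I-R)g,g)\le C\e\|g\|_{H^{5/8}}^2$ and
\[
\|(I-R)g\|+\e\|Rg\|_V+\e^2\|ARg\|\le C\e^{1/2}\|g\|_{H^{5/8}}.
\]

{\rm(c)} If $g_\e\to g$ and $f_\e\to f$ in $L^2(H\cap H^{5/8})$, then
\[
(I-R)g_\e\simeq g|_\Sigma\,e^{-z},\qquad\e^{-1}((I-R)g_\e,f_\e)_Q\to(g,f)_\Sigma.
\]
\end{lemma}
\begin{proof}
Let $\Theta\in C_c^\infty(\Sigma\times[0,\infty))$ be tangential, with
$\int_0^\infty\Theta\,dz=0$. Put $\Psi=\int_0^z\Theta\times n\,dz$ and
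$h_\e=\e\,\mathrm{curl}\,\Psi^\e$. For small $\e$ this field is smooth and solenoidal,
and it equals $\Theta|_{z=0}$ on $\Sigma$. Each derivative that does not fall on $z$
gains a factor $\e$. Hence, in $L^2(Q)$,
\begin{equation}\label{corr}
h_\e=\Theta^\e+O(\e^{3/2}),\qquad
h_\e-\alpha\Delta h_\e=(\Theta-\Theta'')^\e+O(\e^{3/2}).
\end{equation}

(a) It suffices to prove the first two claims on a dense set of profiles. If
$F=\varphi'n$ with $\varphi\in C_c^\infty(\Sigma\times[0,\infty))$, then
$F^\e=\e\nabla\varphi^\e+O(\e^{3/2})$, so $PF^\e\simeq0$. Such fields are dense among
the normal ones. Next let $\Theta$ be as above, with $\Theta|_{z=0}=0$. Then $h_\e$
takes values in $D(A)$, and \eqref{corr} gives $P\Theta^\e\simeq\Theta$ and
$RP(\Theta-\Theta'')^\e\simeq\Theta$. These $\Theta$ are dense among the tangential
fields in $L^2(\Sigma;H^2\cap H_0^1(0,\infty))$, because a nonzero integral can be
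removed by a wide bump of small norm. So the fields $\Theta$, and also the fields
$\Theta-\Theta''$, are dense in the tangential part of $\LL$. The last claim follows
because $RP$ and $\mathcal R$ are self-adjoint.

(b) Put $q(g)=((I-R)g,g)=\|(I-R)g\|^2+\alpha\|Rg\|_V^2$. Since
$\alpha ARg=(I-R)g$, the second estimate follows from the first. If $g\in H\cap H^1$,
Green's formula gives
\[
q(g)=-\alpha(\Delta Rg,g)\le\alpha\|Rg\|_V\|\nabla g\|
+\alpha\|\partial_nRg\|_{L^2(\Gamma)}\|g\|_{L^2(\Gamma)}.
\]
Also $\|\partial_nRg\|_{L^2(\Gamma)}\le C\|Rg\|_V^{1/2}\|ARg\|^{1/2}
\le C\e^{-3/2}q(g)^{1/2}$. Thus
\[
q(g)^{1/2}\le\e\|\nabla g\|+C\e^{1/2}\|g\|_{L^2(\Gamma)}.
\]
For general $g$, extend, mollify at scale $\e$ and apply $P$. This produces
$g_1\in H\cap H^1$ with $\|g_1\|_{H^{5/8}}\le C\|g\|_{H^{5/8}}$ and
$\|g-g_1\|+\e\|g_1\|_{H^1}\le C\e^{5/8}\|g\|_{H^{5/8}}$. Conclude with
$q(g)^{1/2}\le\|g-g_1\|+q(g_1)^{1/2}$.

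(c) By (b) and density, we may assume that $g_\e=g$ and $f_\e=f$ are smooth and
compactly supported in time. Take $\Theta=\theta(z)g|_\Sigma$, where
$\theta\in C_c^\infty([0,\infty))$, $\theta(0)=1$ and $\int\theta=0$. Then $g-h_\e$
takes values in $D(A)$. Applying $I+\alpha A$ to it and using \eqref{corr}, we get
\[
(I-R)g=h_\e-RP(\Theta-\Theta'')^\e+O(\e^{3/2}).
\]
Since $\theta-\mathcal R(\theta-\theta'')=e^{-z}$, part (a) gives the first claim.
Moreover,
\[
((I-R)g,f)_Q=((\Theta'')^\e,f)_Q+((\Theta-\Theta'')^\e,(I-R)f)_Q+O(\e^{3/2}).
\]
After division by $\e$, the right side tends to $(g,f)_\Sigma$ times
$\int\theta''+\int(\theta-\theta'')e^{-z}=\theta(0)=1$.
\end{proof}

The next lemma says that the response to a layer force is quasi-static.

\begin{lemma}\label{resp}
Let $u_\e$ be bounded in $\WW\cap L^\infty(H^{7/4})$, and let $y_\e\in\YY$. If
$L_{u_\e}y_\e\wto F$, then $\nu Ay_\e\wto F$. If $L_{u_\e}y_\e\simeq F$, then
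$\nu Ay_\e\simeq F$ and $\|y_\e\|_{L^\infty(H)}=o(\e^{1/2})$.
\end{lemma}
\begin{proof}
In both cases $\|y_\e\|_\WW=O(\e^{1/2})$. By \eqref{b3}, $y_\e$ and $B'(u_\e)y_\e$
tend to zero in $L^2(H^{3/4})$. For $\Theta\in C_c^\infty(\Sigma\times(0,\infty))$ we
have $(\partial_ty_\e,\Theta^\e)_Q=-(y_\e,\Theta_t^\e)_Q$. So \eqref{tr} gives
$\partial_ty_\e\wto0$ and $B'(u_\e)y_\e\wto0$, which proves the first claim.

In the second case $F$ is tangential, by Lemma \ref{layer}(a). By Lemma \ref{lin} and
density, we may assume that $F\in C_c^\infty(\Sigma\times(0,\infty))$. Let
$\bar y\in\YY$ solve $\bar y_t+\nu A\bar y=PF^\e$. Then $\bar y_t$ solves the same
problem with force $PF_t^\e$. Poincar\'e's inequality in a strip of width $O(\e)$
shows that this force is $O(\e^{3/2})$ in $L^2(V')$. Hence
$\|\bar y_t\|_Q=O(\e^{3/2})$, and $\bar y$ has the asserted properties. By \eqref{b2},
$B'(u_\e)\bar y\simeq0$. Lemma \ref{lin} now gives
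$\|y_\e-\bar y\|_\WW=o(\e^{1/2})$.
\end{proof}

\subsection{The control problem on the half-line}
Assume (H1)--(H3), and let $(u,v)\in\mathcal M_0$. By Lemma \ref{pen} with $N=0$, this
pair gives an extremal with $e=0$. By Theorem \ref{reg}, the fields $\lambda$, $v$,
$\mu$ and $Au$ have traces on $\Sigma$. We keep the same letters for the first three,
and put $w=Au|_\Sigma$. A profile $K\in\LL$ is \emph{admissible} if
$v+K\in\mathcal B$ a.e.; then $\mu\cdot K\ge0$. For such $K$ define
\begin{gather}
W=-we^{-z}+\nu^{-1}\mathcal RK_\tau,\label{W}\\
\mathcal F(K)=-\nu(\lambda,w)_\Sigma+\int_\Sigma\int_0^\infty
\Big((\mu-\lambda e^{-z})\cdot K+\frac{\gamma_1}2|W|^2+\frac{\gamma_3}2|K|^2\Big)dz.
\label{F}
\end{gather}
The value $+\infty$ is allowed. We set
\[
\mathcal I(u,v)=\inf\{\mathcal F(K):K\mbox{ admissible}\}.
\]

\begin{lemma}\label{cell}
The infimum is finite and is attained at a unique $K$. At almost every point of
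$\Sigma$, this $K$ is given by the unique solution $W,\Lambda\in H^2(0,\infty)$ of
\begin{equation}\label{ode}
\left\{\begin{array}{ll}
\nu(W-W'')=K_\tau,&W(0)=-w,\\
\nu(\Lambda-\Lambda'')=\gamma_1W,&\Lambda(0)=-\lambda,\\
v+K=\Pi\big(-(\lambda+\Lambda)/\gamma_3\big).
\end{array}\right.
\end{equation}
Moreover, $\Lambda\in\LL$, $|K|\le|\Lambda|/\gamma_3$ and
$0\le\mu\cdot K\le|\Lambda|^2/\gamma_3$.
\end{lemma}
\begin{proof}
The functional is strictly convex, coercive and lower semicontinuous, and
$\mathcal F(0)<\infty$. So it has a unique minimizer. Apart from the term
$\mu\cdot K$, its gradient is $\Lambda+\gamma_3K$, where
$\Lambda=-\lambda e^{-z}+\gamma_1\nu^{-1}\mathcal RW$. Admissible variations with
bounded support in $z$ give
\begin{equation}\label{vi}
(\mu+\Lambda+\gamma_3K)\cdot(b-v-K)\ge0\quad\mbox{for all }b\in\mathcal B.
\end{equation}
This is the last line of \eqref{ode}. The bound on $K$ holds because $\Pi$ is a
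contraction, and the bound on $\mu\cdot K$ follows from \eqref{vi} with $b=v$.
Conversely, at a fixed point of $\Sigma$, any solution of \eqref{ode} satisfies
\eqref{vi}. It therefore minimizes the strictly convex inner integral in \eqref{F},
which gives uniqueness.
\end{proof}

\begin{remark}\label{explicit}
Let $\kappa=\nu^{-1}\sqrt{\gamma_1/\gamma_3}$ and $p+iq=\sqrt{1+i\kappa}$, with $p>1$.
If the bounds are inactive along the whole profile, then $\lambda=-\gamma_3v$ and
$\Lambda=-\gamma_3K$. The field $Y=\sqrt{\gamma_1}\,W+i\sqrt{\gamma_3}\,K$ then solves
$Y''=(1+i\kappa)Y$, so
\[
\sqrt{\gamma_1}\,W+i\sqrt{\gamma_3}\,K
=-\big(\sqrt{\gamma_1}\,w+i\sqrt{\gamma_3}\,v\big)e^{-(p+iq)z}.
\]
Thus the control oscillates in the layer, as the velocity does in an Ekman layer.
Since $\int_0^\infty e^{-z}K_\tau\,dz=\nu(W'(0)-w)$, the contribution of such a point
to $\mathcal I$ is $-\nu\lambda\cdot W'(0)+\frac12\int_0^\infty|Y|^2dz$. This equals
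\begin{equation}\label{dens}
p\,\nu\gamma_3\,v\cdot w+\frac{\gamma_1|w|^2-\gamma_3|v|^2}{4p}.
\end{equation}
At the other extreme, if $v_a=v_b$, then $K=0$, and \eqref{traces} gives
$\mathcal I=\gamma_1\int_\Sigma(w\cdot Au_d-\frac34|w|^2)$.
\end{remark}

\section{Asymptotic expansions}
In this section (H1)--(H3) are in force.

\begin{lemma}\label{compare}
Let $(u,v,\lambda)$ be an extremal with source $e$ and size at most $M$. Let
$(u',v')\in\mathcal S_\alpha$, $y=u'-u$ and $k=v'-v$, and suppose $\|y\|_\WW\le1$. Then
\begin{align}
L_uy&=-(I-R)G+RPk+r,\label{Ly}\\
J(u',v')-J(u,v)&=(\mu,k)_Q-((I-R)\lambda,G+k)_Q+\mathcal Q(y,k)\nonumber\\
&\quad-(e,y)_Q-(R\lambda,B(y))_Q+\rho,\label{id}
\end{align}
where $\|r\|_Q\le C(\e+\|y\|_\WW^2)$, $|\rho|\le C\e(\e^{1/2}+\|y\|_\WW)$ and $C=C(M)$.
\end{lemma}
\begin{proof}
By \eqref{diff}, equation \eqref{Ly} holds with
\[
r=(I-R)B'(u)y-RB(y)-\alpha R\widetilde B(u,u')-\alpha R\widetilde B(y,u').
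\]
Use Theorem \ref{reg}, Lemma \ref{layer}(b), \eqref{b2}, \eqref{b3} and \eqref{b5}. Up
to a constant, the four terms are bounded in $L^2(Q)$ by $\e^{1/2}\|y\|_\WW$,
$\|y\|_\WW^2$, $\e$ and $\e^{1/2}\|y\|_\WW$.

Substituting \eqref{Ly} into \eqref{taylor} gives \eqref{id}, where $\rho$ is the
product of $\lambda$ with the first, third and fourth terms of $r$. The first product
is at most $C\e\|y\|_\WW$, by \eqref{b3} and the Cauchy-Schwarz inequality for the form
in Lemma \ref{layer}(b). For the other two, apply \eqref{b4} with $h=R\lambda$, noting
that $\|R\lambda\|_{L^2(V)}\le C\e^{-1/2}$ and $\|AR\lambda\|_Q\le C\e^{-3/2}$. The
resulting bounds are $C\e^{3/2}$ and $C\e\|y\|_\WW$.
\end{proof}

\subsection{The optimal cost and the optimal controls}
\begin{theorem}\label{main}
Assume (H1)--(H3). Then $\mathcal I$ attains its minimum on $\mathcal M_0$, and
\begin{equation}\label{exp}
j_\alpha=j_0+\sqrt\alpha\,\min_{\mathcal M_0}\mathcal I+o(\sqrt\alpha)
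\qquad\mbox{as }\alpha\to0.
\end{equation}
Suppose that $(u^\alpha,v^\alpha)\in\mathcal M_\alpha$ converges to $(\hat u,\hat v)$
in $\WW\times L^2(Q)$ along a sequence $\alpha\to0$. Then $(\hat u,\hat v)$ minimizes
$\mathcal I$ on $\mathcal M_0$. Let $K$ and $W$ be its profiles from Lemma \ref{cell}.
There are pairs $(u_\e,v_\e)\in\mathcal S_0$ such that $J(u_\e,v_\e)=j_0+o(\e)$,
$(Au_\e,v_\e)\to(A\hat u,\hat v)$ in $L^2(H^{5/8})$, and
\begin{equation}\label{prof}
v^\alpha-v_\e\simeq K,\qquad A(u^\alpha-u_\e)\simeq W.
\end{equation}
\end{theorem}
\begin{proof}
\step{one}{The upper bound.}
Fix $(u,v)\in\mathcal M_0$, with profiles $K$, $W$ and $\Lambda$. Consider the
admissible control
\[
v'=\Pi\big(-(\lambda+\Lambda^\e)/\gamma_3\big),\qquad k=v'-v.
\]
As in Lemma \ref{cell}, $|k|\le|\Lambda^\e|/\gamma_3$ and
$0\le\mu\cdot k\le|\Lambda^\e|^2/\gamma_3$. Apply \eqref{tr} to $\lambda$, $v$, $v_a$
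and $v_b$. It gives $U_\e k\to K$ and $U_\e\mu\to\mu|_\Sigma$ on
$\Sigma\times(0,\ell)$, for every $\ell$. The two pointwise bounds control the region
$z>\ell$ uniformly in $\e$. Hence
\[
k\simeq K,\qquad\e^{-1}(\mu,k)_Q\to\int_\Sigma\int_0^\infty\mu\cdot K.
\]
Let $u+y$ be the LANS-$\alpha$ state of $v'$. By Lemmas \ref{stab} and \ref{layer}(b),
$\|y\|_\WW=O(\e^{1/2})$. By \eqref{Ly}, \eqref{traces} and Lemma \ref{layer},
$L_uy\simeq\nu W$. Lemma \ref{resp} then gives $Ay\simeq W$ and
$\|y\|_{L^\infty(H)}=o(\e^{1/2})$. So $\|B(y)\|_Q=o(\e)$ by \eqref{b2}. Also, by Lemma
\ref{layer}(c),
\[
\e^{-1}((I-R)\lambda,G+k)_Q\to\nu(\lambda,w)_\Sigma+(\lambda e^{-z},K)_\LL.
\]
Thus \eqref{id} reads $J(u+y,v')=j_0+\e\mathcal F(K)+o(\e)$, and
\begin{equation}\label{upper}
\limsup_{\alpha\to0}\e^{-1}(j_\alpha-j_0)\le\inf_{\mathcal M_0}\mathcal I.
\end{equation}

\step{two}{A Navier-Stokes reference pair.}
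Let $(u^\alpha,v^\alpha)\to(\hat u,\hat v)$ as in the statement. By Theorem \ref{zero}
the limit lies in $\mathcal M_0$. Hats will indicate its multipliers. Put
$M=\|\hat u\|_\WW+1$. For a fixed $N>0$, to be chosen below, let $(u,v)=(u_\e,v_\e)$
minimize
\[
J(u,v)+\frac N2\|u-u^\alpha\|_Q^2\quad\mbox{on }\mathcal S_0.
\]
Comparison with $(\hat u,\hat v)$ shows that $J(u,v)\to j_0$ and
$\|u-u^\alpha\|_Q\to0$. By Lemma \ref{comp} and Remark \ref{same},
$(u,v)\to(\hat u,\hat v)$ in $\WW\times L^2(Q)$. Set
\[
y=u^\alpha-u,\qquad k=v^\alpha-v.
\]
By Lemma \ref{pen}, $(u,v,\lambda)$ is an extremal with source $e=-Ny$, and $e\to0$ in
$\WW$. Its size is at most $M$ for small $\alpha$, whatever the value of $N$. The
fields $\lambda$, $v$, $Au$ and $G$ converge in $L^2(Q)$ to those of the limit. By
Theorem \ref{reg} and interpolation, they converge in $L^2(H^{5/8})$.

By Lemmas \ref{lin}, \ref{stab} and \ref{layer}(b), there is $C_1=C_1(M)$ such that,
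for small $\alpha$,
\begin{equation}\label{C1}
\|y\|_\WW^2\le C_1(\|k\|_Q^2+\e),\qquad
\|h\|_\WW^2\le C_1\|L_uh\|_Q^2\quad(h\in\YY).
\end{equation}
Since $\|\lambda\|_Q\le C(M)$, \eqref{b2} and Young's inequality allow us to choose
$N=N(M)$ so that
\begin{equation}\label{N}
|(R\lambda,B(h))_Q|\le\frac{\gamma_3}{4C_1}\|h\|_\WW^2+N\|h\|_Q^2\quad(h\in\YY).
\end{equation}
In \eqref{id} we now have $-(e,y)_Q=N\|y\|_Q^2$. This positive term replaces a
second-order condition.

\step{three}{The size of $k$.}
From \eqref{id}, \eqref{C1}, \eqref{N} and Lemma \ref{layer}(b),
\[
j_\alpha-J(u,v)\ge(\mu,k)_Q+\frac{\gamma_3}4\|k\|_Q^2-C\e^{1/2}\|k\|_Q-C\e.
\]
The left side is at most $C\e$, by \eqref{upper} and $J(u,v)\ge j_0$. As
$\mu\cdot k\ge0$, we obtain
\[
\|k\|_Q^2+\|y\|_\WW^2+(\mu,k)_Q=O(\e).
\]
Pass to a subsequence with $k\wto K$, for some $K\in\LL$. Since
$v_a\le v+k\le v_b$, \eqref{tr} shows that $K$ is admissible for $(\hat u,\hat v)$.
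Let $W$ be given by \eqref{W}. Restrict the nonnegative integrand $\mu\cdot k$ to the
strip $z<\ell$, use \eqref{tr}, and let $\ell\to\infty$. This shows that
$\int_\Sigma\int_0^\infty\hat\mu\cdot K$ is finite and that
\begin{equation}\label{defect}
\liminf\e^{-1}D_\e\ge0,\qquad\mbox{where }
D_\e=(\mu,k)_Q-\e\int_\Sigma\int_0^\infty\hat\mu\cdot K.
\end{equation}

\step{four}{The lower bound.}
Put $k^*=k-K^\e$, so that $k^*\wto0$. Write $y=y^\circ+y^*$, where $y^*\in\YY$ solves
$L_uy^*=RPk^*$. By Lemma \ref{layer} and \eqref{Ly}, $L_uy^*\wto0$ and
$L_uy^\circ\simeq\nu W$. Lemma \ref{resp} yields
\[
Ay^*\wto0,\qquad Ay^\circ\simeq W,\qquad\|y^\circ\|_Q=o(\e^{1/2}).
\]
Therefore $\|y\|_Q^2=\|y^*\|_Q^2+o(\e)$ and, by \eqref{b2},
$\|B(y)-B(y^*)\|_Q=o(\e)$. Using \eqref{N} and \eqref{C1} with $h=y^*$, we get
\[
N\|y\|_Q^2-(R\lambda,B(y))_Q\ge-\frac{\gamma_3}4\|k^*\|_Q^2+o(\e).
\]
By \eqref{pyth},
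\[
\mathcal Q(y,k)\ge\frac\e2\big(\gamma_1\|W\|_\LL^2+\gamma_3\|K\|_\LL^2\big)
+\frac{\gamma_3}2\|k^*\|_Q^2+o(\e).
\]
The term $((I-R)\lambda,G+k)_Q$ is treated as in Step one, since $k\wto K$ suffices
there. Inserting all this into \eqref{id} gives
\begin{equation}\label{lower}
j_\alpha-j_0\ge\e\mathcal F(K)+\big(J(u,v)-j_0\big)+D_\e
+\frac{\gamma_3}4\|k^*\|_Q^2+o(\e).
\end{equation}

\step{five}{Conclusion.}
Compare \eqref{lower} with \eqref{upper}, using \eqref{defect}, $J(u,v)\ge j_0$ and
$\mathcal F(K)\ge\mathcal I(\hat u,\hat v)$. It follows that
$\mathcal F(K)=\mathcal I(\hat u,\hat v)=\inf_{\mathcal M_0}\mathcal I$, and that
\eqref{exp} holds along the subsequence. It also follows that $J(u,v)-j_0$, $D_\e$ and
$\|k^*\|_Q^2$ are $o(\e)$. Hence $\|y^*\|_\WW=o(\e^{1/2})$, which proves \eqref{prof}.
We record also that
\begin{equation}\label{extra}
\|e\|_Q=o(\e^{1/2}),\qquad
\e^{-1}(\mu,k)_Q\to\int_\Sigma\int_0^\infty\hat\mu\cdot K.
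\end{equation}
The minimizer $K$ is unique, so these conclusions hold along the whole given sequence.
By Theorem \ref{zero}, every sequence $\alpha\to0$ has a subsequence to which the
argument applies. This proves \eqref{exp}.
\end{proof}

\begin{remark}\label{growth}
Suppose in addition that $J(u,v)\ge j_0+c\|v-\hat v\|_Q^2$, with $c>0$, for all
$(u,v)\in\mathcal S_0$ with $v$ near $\hat v$. Then $v_\e-\hat v\simeq0$, and by Lemma
\ref{stab} the relations \eqref{prof} hold with $(\hat u,\hat v)$ in place of
$(u_\e,v_\e)$. In particular $\alpha^{-1/4}\|v^\alpha-\hat v\|_Q\to\|K\|_\LL$.
\end{remark}

\begin{remark}
The coefficient in \eqref{exp} can have either sign. Choose a smooth $\varphi\in V$
with $A\varphi|_\Gamma\not\equiv0$, and a nonzero $\chi\in C_c^\infty(0,T)$. Put
$u=\eta\chi\varphi$ with $\eta>0$, $v=u_t+\nu Au+B(u)$ and $u_0=u_T=0$. If
$v_a=v_b=v$ and $u_d=0$, the last formula of Remark \ref{explicit} gives
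$\mathcal I<0$.

Now take $\mathcal B=[-1,1]^3$ and $\lambda=-\gamma_3v$, and define $u_d$ by
\[
\gamma_1A(u-u_d)=\nu\lambda+A^{-1}(B'(u)^*\lambda-\lambda_t).
\]
For small $\eta$, $(u,v,\lambda)$ is an extremal with $e=0$ and cost $O(\eta^2)$. Any
competitor with no larger cost has $\|k\|_Q=O(\eta)$. By Lemma \ref{stab} and
\eqref{taylor}, its cost exceeds $J(u,v)$ by at least $(\gamma_3/2-C\eta)\|k\|_Q^2$.
So $(u,v)$ is the only minimizer, and Remark \ref{growth} applies. The bounds are
inactive in the layer, and $v=\nu w+O(\eta^2)$ on $\Sigma$. By \eqref{dens},
\[
\mathcal I=\gamma_3\nu^2\Big(p^3-\frac1{4p}\Big)\|w\|_\Sigma^2+O(\eta^3)>0.
\]
\end{remark}

\subsection{The LANS-$\alpha$ control applied to the Navier-Stokes flow}
If $v\in\mathcal U_{ad}$ has a strong Navier-Stokes state $u$, we write
$J_0(v)=J(u,v)$. Let $\mathrm d(v)$ be the distance in $L^2(Q)$ from $v$ to the set of
Navier-Stokes optimal controls.

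\begin{theorem}\label{loss}
Assume (H1)--(H3). For all small $\alpha$, every LANS-$\alpha$ optimal control
$v^\alpha$ has a strong Navier-Stokes state. Moreover:

{\rm(a)} Along any convergent sequence as in Theorem \ref{main},
\[
\frac{J_0(v^\alpha)-j_0}{\sqrt\alpha}\to\int_\Sigma\int_0^\infty
\Big(\hat\mu\cdot K+\frac{\gamma_1}{2\nu^2}|K_\tau|^2+\frac{\gamma_3}2|K|^2\Big)dz,
\qquad\liminf\frac{\mathrm d(v^\alpha)}{\alpha^{1/4}}\ge\|K\|_\LL.
\]

{\rm(b)} Suppose that, on a subset of $\Sigma$ of positive measure, $Au_d\ne0$ and
$v_{a,i}<0<v_{b,i}$ for $i=1,2,3$. Then there are $c,C>0$ such that, for all small
$\alpha$ and all optimal controls $v^\alpha$,
\[
c\sqrt\alpha\le J_0(v^\alpha)-j_0\le C\sqrt\alpha,\qquad
\mathrm d(v^\alpha)\ge c\,\alpha^{1/4}.
\]

{\rm(c)} Suppose that $v_a$ and $v_b$ are constant. Let $\xi$ be a smooth vector field
equal to $n$ on $\Gamma$, and put
\[
\tilde v^\alpha(x,t)=v^\alpha(x+\alpha^{3/8}\xi(x),t).
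\]
For small $\alpha$ this control is admissible and has a strong Navier-Stokes state,
and $J_0(\tilde v^\alpha)=j_0+o(\sqrt\alpha)$.
\end{theorem}
\begin{proof}
By Theorem \ref{zero} and a subsequence argument, it suffices to work along a
convergent sequence. We keep the notation $(u,v,\lambda)$, $e$ and $k$ of the previous
proof. Let $v'\in\mathcal U_{ad}$ be such that $k_1=v'-v\simeq K_1$ for some
$K_1\in\LL$. By Lemma \ref{stab} with $\alpha=0$, the control $v'$ has a Navier-Stokes
state $u+y_1$, with $\|y_1\|_\WW=O(\e^{1/2})$. Moreover
$L_uy_1=Pk_1-B(y_1)\simeq(K_1)_\tau$. Lemma \ref{resp}, \eqref{b2}, \eqref{taylor} and
\eqref{extra} then give
\begin{equation}\label{transfer}
J_0(v')=j_0+(\mu,k_1)_Q+\e\Big(\frac{\gamma_1}{2\nu^2}\|(K_1)_\tau\|_\LL^2
+\frac{\gamma_3}2\|K_1\|_\LL^2\Big)+o(\e).
\end{equation}

(a) For the first claim, take $v'=v^\alpha$ and use \eqref{extra}. For the second, let
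$v_*^\alpha$ be a Navier-Stokes optimal control closest to $v^\alpha$. Then
$v_*^\alpha\to\hat v$ in $L^2(Q)$, hence in $L^2(H^{5/8})$ by Theorem \ref{reg}. By
\eqref{tr} and \eqref{prof}, $U_\e(v^\alpha-v_*^\alpha)\to K$ in
$L^2(\Sigma\times(0,\ell))$ for every $\ell$. Let $\ell\to\infty$.

(b) By (a) it suffices to show that $K\ne0$. Suppose that $K$ vanishes identically at
a point of $\Sigma$ where zero is interior to $\mathcal B$. The last line of
\eqref{ode} at $z=0$ gives $\hat v=\Pi(0)=0$. As zero is an interior point, the same
line gives $\hat\lambda+\Lambda(z)=0$ for all $z$. Since $\Lambda\in L^2(0,\infty)$,
we get $\hat\lambda=0$ and $\Lambda=0$. Hence $W=0$ and $w=0$. By \eqref{traces},
$Au_d=0$ at this point. So $K=0$ would contradict the hypothesis.

(c) Let $\delta=\alpha^{3/8}=\e^{3/4}$ and $\mathsf Tf(x,t)=f(x+\delta\xi(x),t)$. For
small $s>0$, the map $x\mapsto x+s\xi(x)$ is injective with Jacobian $1+O(s)$. It
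sends $\Omega$ into the set $\Omega_s$ of points of $\Omega$ at distance more than
$s/2$ from $\Gamma$. Interpolation between $L^2$ and $H^1$ gives
\[
\|\mathsf Tf-f\|_Q\le C\delta^{3/4}\|f\|_{L^2(H^{3/4})},
\qquad\mbox{where }\delta^{3/4}=\e^{9/16}=o(\e^{1/2}).
\]
Since $k\simeq K$ and $\delta/\e\to\infty$, we also have $\mathsf Tk\simeq0$. Thus
$k_1=\tilde v^\alpha-v=\mathsf Tk+(\mathsf Tv-v)\simeq0$. The control
$\tilde v^\alpha$ is admissible because the box is constant. By \eqref{transfer}, it
remains to show that $(\mu,k_1)_Q=o(\e)$. We have
\[
0\le\mu\cdot k_1=(\mu-\mathsf T\mu)\cdot k_1+\mathsf T(\mu\cdot k)
+\mathsf T\mu\cdot(\mathsf Tv-v).
\]
The integral of the first term is $o(\e)$ by the estimates above. The third term is
nonpositive, because $v$ and $\mathsf Tv$ lie in the same box. The integral of the
second is at most $C\int_0^T\int_{\Omega_\delta}\mu\cdot k$. By \eqref{extra} and
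\eqref{tr}, for every $\ell$,
\[
\limsup\e^{-1}\int_0^T\int_{\Omega_\delta}\mu\cdot k
\le\int_\Sigma\int_\ell^\infty\hat\mu\cdot K.
\]
The right side tends to zero as $\ell\to\infty$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} G. Allaire, C. Conca, Boundary layers in the homogenization of a spectral
problem in fluid-solid structures, \emph{SIAM J. Math. Anal.} 29 (1998), 343--379.
\bibitem{Am} H. Amann, Compact embeddings of vector-valued Sobolev and Besov spaces,
\emph{Glas. Mat.} 35 (2000), 161--177.
\bibitem{AB} G. Anzellotti, S. Baldo, Asymptotic development by $\Gamma$-convergence,
\emph{Appl. Math. Optim.} 27 (1993), 105--123.
\bibitem{Ba} V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, 1984.
\bibitem{Be} P. Bertrand, \emph{Asymptotic Anal.} 2 (1989), 161--177,
doi:10.3233/ASY-1989-2204.
\bibitem{CT} Y. Cao, E.S. Titi, On the rate of convergence of the two-dimensional
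$\alpha$-models of turbulence to the Navier-Stokes equations, arXiv:0902.4247.
\bibitem{CC} E. Casas, K. Chrysafinos, Analysis of the velocity tracking control problem
for the 3D evolutionary Navier-Stokes equations, \emph{SIAM J. Control Optim.} 54
(2016), 99--128.
\bibitem{chen} S. Chen, C. Foias, D.D. Holm, E. Olson, E.S. Titi, S. Wynne, Camassa-Holm
equations as a closure model for turbulent channel and pipe flow, \emph{Phys. Rev.
Lett.} 81 (1998), 5338--5341.
\bibitem{dS} L. de Simon, Un'applicazione della teoria degli integrali singolari allo
studio delle equazioni differenziali lineari astratte del primo ordine, \emph{Rend. Sem.
Mat. Univ. Padova} 34 (1964), 205--223.
\bibitem{FHT} C. Foias, D.D. Holm, E.S. Titi, The three dimensional viscous Camassa-Holm
equations, and their relation to the Navier-Stokes equations and turbulence theory,
\emph{J. Dynam. Differential Equations} 14 (2002), 1--35.
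\bibitem{FM} H. Fujita, H. Morimoto, On fractional powers of the Stokes operator,
\emph{Proc. Japan Acad.} 46 (1970), 1141--1143.
\bibitem{Gi} N.H.H. Giang, Optimal control of the three-dimensional viscous Camassa-Holm
equations with sparse controls, arXiv:2604.02724.
\bibitem{GR} J.V. Guti\'errez-Santacreu, M.A. Rojas-Medar, On the approximation of
turbulent fluid flows by the Navier-Stokes-$\alpha$ equations on bounded domains,
arXiv:1306.3950.
\bibitem{Ka} T. Kato, Remarks on zero viscosity limit for nonstationary Navier-Stokes
flows with boundary, in \emph{Seminar on Nonlinear Partial Differential Equations},
Springer, 1984, 85--98.
\bibitem{Li} J.-L. Lions, \emph{Perturbations singuli\`eres dans les probl\`emes aux
limites et en contr\^ole optimal}, Lecture Notes in Math. 323, Springer, 1973.
\bibitem{MOV} E. Mallea-Zepeda, E. Ortega-Torres, E.J. Villamizar-Roa, An optimal control
problem for the Navier-Stokes-$\alpha$ system, arXiv:1905.01415.
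\bibitem{MS} J.E. Marsden, S. Shkoller, Global well-posedness for the Lagrangian averaged
Navier-Stokes (LANS-$\alpha$) equations on bounded domains, \emph{Phil. Trans. R. Soc.
Lond. A} 359 (2001), 1449--1468.
\bibitem{Ta} L. Tartar, Interpolation non lin\'eaire et r\'egularit\'e, \emph{J. Funct.
Anal.} 9 (1972), 469--489.
\bibitem{Te} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis},
North-Holland, 1979.
\bibitem{VO} E.J. Villamizar-Roa, E. Ortega-Torres, A distributed control problem for a
three-dimensional Lagrangian averaged Navier-Stokes-$\alpha$ model, arXiv:1310.5730.
\bibitem{XX} Y. Xiao, Z. Xin, On 3D Lagrangian Navier-Stokes $\alpha$ model with a class
of vorticity-slip boundary conditions, arXiv:1206.4119.
\end{thebibliography}
\end{document}
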